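\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\FK}{\mathcal{F}^{\mathrm{KAN}}_r}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\pen}{\mathrm{pen}}

\title{On the Logarithmic Factor in the Rate of\\ Kolmogorov--Arnold Network Regression Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Chatzi and Lai showed that least squares over a two-layer spline Kolmogorov--Arnold network (KAN)
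has risk $O((\log n/n)^{2r/(2r+1)})$ on KAN targets with components of smoothness $r$, and asked whether
the logarithm can be removed. We show that this depends on the ratio between the outer and inner knot
numbers. If the inner grid is coarser by a factor $\log n$ and the network has $4d$ additional units,
where $d$ is the input dimension, unpenalized least squares attains the minimax rate $n^{-2r/(2r+1)}$ for
every $r\ge2$ up to the spline order. No constraint is added, and the knots can be selected without
knowing $r$. If the two grids are equal and $d\ge2$, the logarithm is present for every fixed width, even
when the number of knots is chosen from the data (below $n^{1-\gamma}$, for any $\gamma>0$). In between,
the best risk at grid ratio $\Lambda\in[1,\log n]$ has exact order $(\log n/(\Lambda n))^{2r/(2r+1)}$.
The upper bound rests on a new approximation theorem: with $k$ inner and $\ell\ge k$ outer knots, the
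error is $O((k\log k)^{-r}+\ell^{-r})$.
\end{abstract}

\section{Introduction}

A regression function assembled from univariate pieces of smoothness $r$ can often be estimated at the
univariate minimax rate $n^{-2r/(2r+1)}$ \citep{stone82}. For additive models, least squares over a
spline space achieves this \citep{stone85}. Once the pieces are composed, the fitted class is no longer
linear, and the standard bounds for least squares lose a power of $\log n$ \citep{sh20,kl21}. An upper
bound cannot tell whether this loss belongs to the estimator or to its analysis.

Kolmogorov--Arnold networks \citep{kan24} are a simple setting in which to decide. A two-layer KAN
applies outer splines to sums or products of inner splines. \citet[Theorems~1 and~2]{lcl25} proved that
least squares over such networks, with the same number of knots in every spline, has risk
$O((\log n/n)^{2r/(2r+1)})$, while the minimax risk is at least of order $n^{-2r/(2r+1)}$. They proposed
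a local entropy condition that would remove the logarithm, and left it as their main open problem. We
show that the logarithm is a true feature of their estimator, and that a change of grids and width
removes it.

\paragraph{Contributions.}
\begin{itemize}
\item Unpenalized least squares over a two-layer spline KAN attains $n^{-2r/(2r+1)}$, uniformly over the
additive and hybrid classes of \citet{lcl25} with $r\ge2$ (Theorem~\ref{thm:upper}). The outer splines
have about $n^{1/(2r+1)}$ knots and the inner splines have $\log n$ times fewer. For $r=1$ we need the
outer derivatives to be H\"older continuous.
\item For $d\ge2$ this separation of the grids is necessary (Theorem~\ref{thm:lower}), and we find the
exact rate at each smaller ratio (Corollary~\ref{cor:ratio}). In particular, no retuning of the common
knot number in the range $k\le n^{1-\gamma}$ improves the rate of \citet{lcl25}, for any $r\ge1$.
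\item Selecting one knot number from a dyadic list attains the minimax rate adaptively in $r$, again
without a logarithm (Theorem~\ref{thm:adapt}).
\end{itemize}

\paragraph{Relation to prior rate results.}
The value of the minimax rate is not our contribution. \citet{hm07} obtained $O_P(n^{-2r/(2r+1)})$ for
nested additive models with known $r\ge2$. They penalize the $r$-th derivatives of the components, which
reduces the problem to the entropy of Sobolev balls. The sieve studied here controls no derivative of the
inner functions, so that argument does not apply, and Theorem~\ref{thm:lower} shows that its conclusion
can fail. The bounds we know for KAN-type sieves all contain logarithms. Besides \citet{lcl25}, they
include the model selection bounds of \citet{bb14} for composite functions and the bounds of
\citet{kist26} for deep wavelet KANs.

Several ideas in the upper bound have precedents. \citet{bb14} discretize the inner function and keep the
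outer one in a linear space, as we do in Lemma~\ref{lem:linear}. \citet{yar17} gained a logarithm in ReLU
approximation of univariate Lipschitz functions by storing a small dictionary of local shapes; see also
\citet{ddfhp22}. Numbering the cells of a cube by a sum of staircase functions goes back to
\citet{kol57}. A logarithmic gain in approximation is used to offset the logarithm in a covering number by
\citet{ob24}, for ReLU networks and univariate Lipschitz targets, and by \citet{lsyz26}, for a special
activation, depth $19$ and H\"older exponents at most one. Our construction must work with two layers,
fixed width, uniform knots and Lipschitz outer functions, and it does so by reading the dictionary through
a finite difference. We know of no earlier lower bound showing that a KAN least-squares estimator misses
the minimax rate.

\section{Setup}

The data are $Y_i=f_0(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i\in[0,1]^d$ and $n\ge3$. The norm of
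$L^2(P_X)$ is denoted by $\|\cdot\|$. We fix a spline order $m\ge2$ and write $S_{k,m}(\mathcal J)$ for
the $(k+m)$-dimensional space of splines of that order with $k$ equally spaced interior knots in the
interval $\mathcal J$. A KAN with $Q$ units is a function
\begin{equation}\label{eq:kan}
f(x)=\sum_{q=1}^Q g_q(T_q(x)),\qquad
T_q(x)=\sum_{j=1}^d\psi_{qj}(x_j)\quad\text{or}\quad T_q(x)=\prod_{j=1}^d\psi_{qj}(x_j).
\end{equation}
The type, additive or multiplicative, may vary from unit to unit.

\subsection{Assumptions}

The three assumptions are those of \citet{lcl25}. Fix positive constants $M,M_g,L,B$, let
$c_0=c_0(m)\ge2$ be the stability constant in \eqref{eq:outer} below, and set
\[
(M',M_g',L')=c_0(M,M_g,L),\qquad \bar M=\max\{dM',(M')^d\},\qquad \cI=[-\bar M-1,\bar M+1].
\]

\begin{assumption}[Design]\label{as:design}
The density of $P_X$ lies between two positive constants $c_X$ and $C_X$.
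\end{assumption}

\begin{assumption}[Sampling and noise]\label{as:noise}
The $(X_i,\varepsilon_i)$ are independent copies of one pair, and
$\E[e^{\lambda\varepsilon_i}\mid X_i]\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:target}
For an integer $1\le r\le m$, $f_0$ belongs to the class $\FK$ of functions \eqref{eq:kan} with
$\psi_{qj}\in W^{r,2}([0,1])$, $g_q\in W^{r,\infty}(\cI)$ and
\[
\|\psi_{qj}\|_\infty\le M,\quad \|\psi_{qj}^{(r)}\|_{L^2}\le B,\quad
\|g_q\|_\infty\le M_g,\quad \|g_q'\|_\infty\le L,\quad |\cI|^r\|g_q^{(r)}\|_\infty\le B.
\]
\end{assumption}

We say that the noise is \emph{Gaussian} if $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ independently of $X_i$.

\paragraph{The spline sieve.}
Fix a width $Q'\ge1$. Let $\cF_{k,\ell}$ consist of the KANs with $Q'$ units, of either type, such that
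\begin{equation}\label{eq:sieve}
\psi_{qj}\in S_{k,m}([0,1]),\quad \|\psi_{qj}\|_\infty\le M',\qquad
g_q\in S_{\ell,m}(\cI),\quad \|g_q\|_\infty\le M_g',\quad \|g_q'\|_\infty\le L'.
\end{equation}
This set is compact in the sup norm. The estimator is a measurable choice of
\[
\hat f_{k,\ell}\in\arg\min_{f\in\cF_{k,\ell}}\ \sum_{i=1}^n(Y_i-f(X_i))^2 .
\]
The estimator of \citet{lcl25} is the case $Q'=Q$, $\ell=k$. Constants $c,C$ may depend on the fixed
quantities above, and on the exponents $\alpha,\gamma$ where these appear. They never depend on $n$, $k$,
$\ell$ or $f_0$.

\section{Main Results}

Assumptions~\ref{as:design}--\ref{as:target} are in force throughout. Appendix~\ref{app:remarks} contains
further remarks and Appendix~\ref{app:proofs} the proofs.

\begin{theorem}[Minimax rate with a coarser inner grid]\label{thm:upper}
Let $r\ge2$ and $Q'\ge Q+4d$. For all $\ell\ge k\ge2$,
\begin{equation}\label{eq:upper}
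\sup_{f_0\in\FK}\E\|\hat f_{k,\ell}-f_0\|^2\le
C\Big\{(k\log k)^{-2r}+\ell^{-2r}+\frac{k\log n+\ell}{n}\Big\}.
\end{equation}
In particular, for $\ell_n=\lceil n^{1/(2r+1)}\rceil$ and $k_n=\max\{2,\lceil\ell_n/\log n\rceil\}$,
\[
\sup_{f_0\in\FK}\E\|\hat f_{k_n,\ell_n}-f_0\|^2\le C\,n^{-\frac{2r}{2r+1}} .
\]
For $r=1$ and any fixed $\alpha\in(0,1]$, both bounds hold over the targets that also satisfy
$|g_q'(u)-g_q'(v)|\le B|u-v|^\alpha$.
\end{theorem}

This matches the minimax lower bound of \citet[Corollary~1]{lcl25}.

\paragraph{Why the logarithm cancels.}
The outer coefficients enter the network linearly, and each adds order $1/n$ to the risk. An inner
coefficient adds order $\log n/n$. In return, it can point to one of polynomially many positions on the
outer grid, and so carry order $\log k$ bits. The additional units use these bits to describe what the
inner splines miss on each grid cell. Thus $k$ inner knots behave like $k\log k$ linear parameters in both
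halves of \eqref{eq:upper}, as long as $\log k\asymp\log n$.

\subsection{Necessity of Unequal Grids}

\begin{theorem}[Lower bound at a given grid ratio]\label{thm:lower}
Let $d\ge2$, $r\ge1$, $Q'\ge1$ and $\gamma\in(0,1)$, and let the noise be Gaussian. There are $c>0$ and
$n_0$ with the following property. For every $n\ge n_0$ and $\Lambda\in[1,\log n]$ there is
$f_0\in\FK$, consisting of one additive unit, such that with probability at least $1-1/n$,
\[
\|\hat f_{k,\ell}-f_0\|^2\ \ge\ c\Big(\frac{\log n}{\Lambda n}\Big)^{\frac{2r}{2r+1}}
\qquad\text{for all } k\le n^{1-\gamma}\text{ and }\ell\le\Lambda k,
\]
whichever minimizers are chosen.
\end{theorem}

The bound holds for all these pairs on a single event. It therefore applies to every rule for choosing
among them, including cross-validation and an oracle that knows $f_0$. The case $\Lambda=1$ shows that the
rate of \citet{lcl25} is exact for their sieve; Remark~\ref{rem:selector} treats their penalized selector.

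There are two obstructions. When $d\ge2$, no choice of inner functions improves on the approximation order
$\ell^{-r}$ of the outer grid (Lemma~\ref{lem:ridge}). And in every dimension, least squares uses the inner
knots to fit noise.

\begin{proposition}[Cost of the inner knots]\label{prop:overfit}
Let $d\ge1$, $Q'\ge1$ and $\gamma\in(0,1/2)$, and let the noise be Gaussian. There are $\zeta>0$ and $n_0$
such that, if
\begin{equation}\label{eq:range}
n\ge n_0,\qquad n^\gamma\le k\le n^{1-\gamma},\qquad n^\gamma\le\ell\le k\log n
\end{equation}
and $\|f_0\|_\infty^2\le\zeta k\log n/n$, then with probability at least $1-n^{-3}$ every minimizer
satisfies $\|\hat f_{k,\ell}-f_0\|^2\ge\zeta k\log n/n$.
\end{proposition}

Take $f_0=0$ and $k=\ell\asymp n^{1/(2r+1)}$. The risk is then at least $c\,n^{-2r/(2r+1)}\log n$. Hence
the conclusion of \citet[Proposition~1]{lcl25} fails at the zero function, and their local entropy
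condition cannot be verified over the whole class.

\subsection{Knots and Adaptivity}

\begin{corollary}[Exact rate at each grid ratio]\label{cor:ratio}
Let $d\ge2$, $r\ge2$, $Q'\ge Q+4d$ and $\gamma\in(0,1/2]$, and let the noise be Gaussian. For large $n$,
uniformly over integers $1\le\Lambda\le\log n$,
\[
\min_{k\le n^{1-\gamma}}\ \sup_{f_0\in\FK}\E\|\hat f_{k,\Lambda k}-f_0\|^2\ \asymp\
\Big(\frac{\log n}{\Lambda n}\Big)^{\frac{2r}{2r+1}} .
\]
\end{corollary}

The ratio $\log n$ does not involve $r$, so only one knot number has to be selected from the data.

\begin{theorem}[Adaptation without a logarithm]\label{thm:adapt}
Let $Q'\ge Q+4d$ and $\tilde f_k=\hat f_{k,\lceil k\log n\rceil}$. Let $\hat k$ minimize
\[
\frac1n\sum_{i=1}^n(Y_i-\tilde f_k(X_i))^2+\kappa\,\frac{k\log n}{n}
\qquad\text{over } k\in\{2,4,\dots,2^{\lfloor\log_2n\rfloor}\},
\]
where $\kappa$ is a sufficiently large constant that does not depend on $r$. Then, for every $2\le r\le m$,
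\[
\sup_{f_0\in\FK}\E\|\tilde f_{\hat k}-f_0\|^2\le C\,n^{-\frac{2r}{2r+1}},
\]
with $C$ depending also on $\kappa$. For $r=1$ the same holds on the subclass in Theorem~\ref{thm:upper}.
\end{theorem}

\section{Conclusion}

The inner and outer knots of a spline KAN have different statistical costs. Giving the two layers the same
grid loses exactly a factor $(\log n)^{2r/(2r+1)}$ when $d\ge2$. Making the inner grid coarser by a factor
$\log n$, and adding a fixed number of units, gives a least-squares estimator that is minimax rate optimal
and can be tuned adaptively. We do not know how many additional units are needed, or whether the H\"older
condition at $r=1$ can be dropped (Remark~\ref{rem:r1}). The results concern global minimizers and orders
of magnitude. We have not optimized constants, and we make no claim about gradient training or moderate
sample sizes.

\appendix
\numberwithin{equation}{section}
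\numberwithin{lemma}{section}
\numberwithin{remark}{section}

\section{B-Spline Background}

The spline facts below can be found in \citet{deboor01} and \citet{schumaker07}. The cardinal B-spline
$\Bs$ of order $m$ is nonnegative, unimodal, supported on $[0,m]$ and symmetric about $m/2$. It equals
$y^{m-1}/(m-1)!$ on $[0,1]$, and
\begin{equation}\label{eq:repro}
\sum_{\mu\in\mathbb Z}\Bs(y-\mu)=1,\qquad \sum_{\mu\in\mathbb Z}(\mu+m/2)\,\Bs(y-\mu)=y .
\end{equation}
With $\Delta=1/(k+1)$, the restrictions of the functions $\Bs(t/\Delta-\mu)$ span $S_{k,m}([0,1])$.

The \emph{Schoenberg spline} of $h:\R\to\R$ on a uniform grid gives each B-spline, as its coefficient, the
value of $h$ at the centre of its support. For any order between $1$ and $m$, its value at $t$ is a convex
combination of values of $h$ within $m$ mesh widths of $t$. For order at least two, its Lipschitz constant
is at most that of $h$.

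There is a bounded linear functional $\lambda_0$ on $C([0,m])$ with
$\lambda_0(\Bs(\cdot-\mu))=\mathbf 1\{\mu=0\}$. The quasi-interpolant
\[
\Pi_\Delta h(t)=\sum_{\mu\in\mathbb Z}\lambda_0\big(h(\Delta(\mu+\cdot))\big)\,\Bs(t/\Delta-\mu)
\]
reproduces polynomials of degree less than $m$. Its counterpart on a bounded interval gives, for
$g\in W^{r,\infty}(\cI)$ and $1\le r\le m$, a spline $\bar g\in S_{\ell,m}(\cI)$ with
\begin{equation}\label{eq:outer}
\|\bar g\|_\infty\le c_0\|g\|_\infty,\qquad \|\bar g'\|_\infty\le c_0\|g'\|_\infty,\qquad
\|g-\bar g\|_\infty\le C\ell^{-r}|\cI|^r\|g^{(r)}\|_\infty .
\end{equation}
Finally, we use the entropy bound of \citet{bs67}: for $r\ge1$ and $0<\epsilon\le1$, a bounded subset of
$W^{r,2}$ on a compact interval has a sup-norm $\epsilon$-net of cardinality at most
$\exp(C\epsilon^{-1/r})$.

\section{Deferred Remarks}\label{app:remarks}

\begin{remark}[The case $r=1$]\label{rem:r1}
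Lemma~\ref{lem:approx} linearizes $g_q$ and freezes $g_q'$ on small cells, which requires some continuity
of $g_q'$. This is automatic for $r\ge2$. For $r=1$ one could instead add a fixed bound on
$\|\psi_{qj}'\|_{L^2}$ to \eqref{eq:sieve}. The sieve would then have sup-norm entropy $O(1/\epsilon)$ for
all grids, which is the classical situation. Without such a bound we do not know whether some choice of
grids attains $n^{-2/3}$ on the whole class. Theorem~\ref{thm:lower} rules out equal grids when $d\ge2$.
\end{remark}

\begin{remark}[Penalized selection with equal grids]\label{rem:selector}
\citet[Theorem~3]{lcl25} select $k=\ell$ among the dyadic numbers up to $n$, with a penalty of order
$k\log n/n$. Suppose its constant is so large that $\pen\ge2\kappa_0(k\log n+k)/n$, with $\kappa_0$ from
Lemma~\ref{lem:oracle}. Let $f_0$ be the target in Theorem~\ref{thm:lower} for $\Lambda=1$ and
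$\gamma=1/2$; by construction $\|f_0\|^2\le C(\log n/n)^{2/3}$. Taking expectations in \eqref{eq:basic}
with $f=0$ and $k=1$ gives $\E\hat k\le Cn^{1/3}$. So $\hat k\le\sqrt n$ with probability tending to one,
and the rate proved there for this selector is also exact when $d\ge2$.
\end{remark}

\section{Proofs}\label{app:proofs}

Write $\langle\varepsilon,u\rangle_n=\sum_i\varepsilon_iu(X_i)$, $|u|_n^2=\sum_iu(X_i)^2$ and
\[
\Gamma(u)=2\langle\varepsilon,u\rangle_n-|u|_n^2 .
\]
Since $\sum_i(Y_i-f(X_i))^2=\sum_i\varepsilon_i^2-\Gamma(f-f_0)$, least squares maximizes $\Gamma(f-f_0)$.
Every $f\in\cF_{k,\ell}$ satisfies $\|f-f_0\|_\infty\le F:=Q'M_g'+QM_g$. A unit can be switched off by
taking its outer function to be zero.

\subsection{Two lemmas on approximation}

\begin{lemma}[Correcting the inner residuals with four units]\label{lem:four}
Let $h_1,\dots,h_Q\in W^{r,2}([0,1])$ satisfy $\|h_q^{(r)}\|_{L^2}\le B$. Extend them to $\R$ by their
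Taylor polynomials of degree $r-1$ at the endpoints, and put $\rho_q=h_q-\Pi_\Delta h_q$ with
$\Delta=1/(k+1)$. Then, on $[0,1]$,
\begin{equation}\label{eq:resid}
\|\rho_q\|_{L^2}\le Ck^{-r},\qquad \|\rho_q\|_\infty\le Ck^{-1/2}.
\end{equation}
Let $G_1,\dots,G_Q$ lie in a fixed ball of the H\"older space $C^{0,\alpha/2}([0,1]^d)$, and let
$1\le j\le d$. If $\ell\ge k$ and $k$ exceeds a constant, there is a sum $\Phi$ of four additive units
satisfying \eqref{eq:sieve} such that
\[
\Big\|\sum_{q=1}^QG_q(x)\rho_q(x_j)-\Phi(x)\Big\|\le C(k\log k)^{-r}.
\]
\end{lemma}

\begin{proof}
We may take $j=1$.

\emph{Step 1 (local shapes).} For $i\in\mathbb Z$ put $y_i(t)=t/\Delta-2mi$ and
\[
J_i=\{t:0\le y_i(t)\le3m\},\qquad J_i^+=\{t:-m\le y_i(t)\le4m\},\qquad
\omega_i=\sum_{\mu=0}^{2m-1}\Bs(y_i-\mu).
\]
We keep only the $i$ for which $J_i$ meets $[0,1]$. The $\omega_i$ are nonnegative and sum to one on
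$[0,1]$. Each $\omega_i$ vanishes outside $J_i$ and has integral $2m\Delta$. Define
\[
b_i=\Delta^{r-1/2}\Big(\sum_q\|h_q^{(r)}\|^2_{L^2(J_i^+)}\Big)^{1/2},\qquad \beta=\sum_ib_i\omega_i .
\]
A point lies in at most three of the $J_i^+$, so $\sum_ib_i^2\le3QB^2\Delta^{2r-1}$. Since
$\beta^2\le\sum_ib_i^2\omega_i$,
\begin{equation}\label{eq:beta}
\|\beta\|_{L^2}\le Ck^{-r},\qquad \|\beta\|_\infty\le Ck^{-1/2}.
\end{equation}
Let $\mathcal U$ be the set of $u\in W^{r,2}([-m,4m])$ with $u(0)=\dots=u^{(r-1)}(0)=0$ and
$\|u^{(r)}\|_{L^2}\le1$, and let $\mathcal P=\{(u-\Pi_1u)|_{[0,3m]}:u\in\mathcal U\}$. On $[0,3m]$ only
the terms $-m<\mu<3m$ of $\Pi_1u$ contribute. Hence $u\mapsto u-\Pi_1u$ is a bounded map from
$C([-m,4m])$ to $C([0,3m])$, and $\mathcal P$ has sup-norm entropy at most $C\epsilon^{-1/r}$. The
elements of $\mathcal P$ are uniformly bounded and uniformly $\frac12$-H\"older, because $\mathcal U$ is
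bounded in $W^{1,2}$ and $\Bs$ is Lipschitz.

Express $h_q$ on $J_i^+$ in the variable $y_i$, and subtract its Taylor polynomial of degree $r-1$ at
$y_i=0$. The result lies in $b_i\,\mathcal U$. As polynomials are reproduced,
$\rho_q=b_i\,\phi^*_{qi}\circ y_i$ on $J_i$ for some $\phi^*_{qi}\in\mathcal P$. In particular
$|\rho_q|=\sum_i\omega_i|\rho_q|\le C\beta$, which gives \eqref{eq:resid}.

Put $R=\lfloor k^{1/(4(Q+d))}\rfloor$. By the entropy bound there is a list of $R$ elements of
$\mathcal P$, possibly with repetitions, that forms a $C(\log k)^{-r}$-net. Choose $\phi_{qi}$ from this
list so that
\begin{equation}\label{eq:shape}
|\rho_q-b_i\,\phi_{qi}\circ y_i|\le Cb_i(\log k)^{-r}\qquad\text{on }J_i .
\end{equation}

\emph{Step 2 (the outer function stores a table).} A \emph{label} is a tuple
$(\phi_1,\dots,\phi_Q,z_1)$ of $Q$ entries of the list and an integer $0\le z_1<R$. Number the labels by
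$\pi=0,\dots,R^{Q+1}-1$. Give the index $i$ the label $\pi(i)$ formed by $\phi_{1i},\dots,\phi_{Qi}$ and
an integer $z_1$ with $|t-z_1/R|\le C/R$ on $J_i$. A label $\pi$ and integers $0\le z_2,\dots,z_d<R$ are
encoded bijectively by
\[
s=\pi+\sum_{j=2}^dz_jR^{Q+j-1}\in\{0,\dots,N-1\},\qquad N=R^{Q+d}\le k^{1/4}.
\]
Define $H:\R\to\R$ by
\[
H(4ms+y)=\sum_qG_q(z_1/R,\dots,z_d/R)\,\phi_q(y),\qquad 0\le y\le3m,
\]
by $H=0$ outside $(-m,4mN)$, and by linear interpolation on the remaining gaps, which have length $m$.
Then $|H|\le C$ and $|H(y)-H(y')|\le C|y-y'|^{1/2}$.

Let $\theta=k^{-1/3}$, and let $\tilde H$ be the Schoenberg spline of order $m-1$ of
$u\mapsto H(u/\theta)$ on the outer grid. Since $\ell\ge k$,
\begin{equation}\label{eq:table}
|\tilde H|\le C,\qquad |\tilde H(u)-H(u/\theta)|\le C(\ell\theta)^{-1/2}\le Ck^{-1/3}.
\end{equation}
Set $g^*(u)=\epsilon_0\int_0^u\tilde H$. This function lies in $S_{\ell,m}(\cI)$, and $\pm g^*$ satisfy
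\eqref{eq:sieve} if the constant $\epsilon_0>0$ is small enough.

\emph{Step 3 (the inner functions compute an address).} Let $\nu\in\{0,1\}$. The B-splines that do not
vanish on $J_i$ are $\Bs(y_i-\mu)$ with $-m<\mu<3m$. These families are disjoint for distinct $i$ of the
same parity. By \eqref{eq:repro}, the spline
\[
a_\nu=\theta\sum_{i\equiv\nu\ (\mathrm{mod}\ 2)}\ \sum_{-m<\mu<3m}\big(4m\pi(i)+\mu+m/2\big)\Bs(y_i-\mu)
\]
therefore equals $\theta(4m\pi(i)+y_i)$ on $J_i$ whenever $i\equiv\nu$.

Let $\chi$ be the Schoenberg spline of order $m$, on the inner grid, of $t\mapsto\lfloor Rt\rfloor$ clipped
to $[0,R-1]$. Then $0\le\chi\le R-1$, and $\chi(t)=\lfloor Rt\rfloor$ outside a set $E\subset[0,1]$ of
measure at most $CR/k$. Put
\[
U_\nu(x)=a_\nu(x_1)+4m\theta\sum_{j=2}^dR^{Q+j-1}\chi(x_j),\qquad
w_\nu=\epsilon_0^{-1}\sum_{i\equiv\nu}b_i\omega_i,
\]
and
\[
\Phi(x)=\sum_{\nu=0}^1\big\{g^*\big(U_\nu(x)+w_\nu(x_1)\big)-g^*\big(U_\nu(x)\big)\big\}.
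\]
This is a sum of four additive units. Their inner functions lie in $S_{k,m}([0,1])$ and are bounded by
$C\theta N+Ck^{-1/2}\le Ck^{-1/12}$, which is at most $M'$ for large $k$.

\emph{Step 4 (the difference reads the table).} By \eqref{eq:beta}, $0\le w_\nu/\theta\le Ck^{-1/6}$. Using
\eqref{eq:table} and the H\"older bound on $H$,
\[
g^*(U_\nu+w_\nu)-g^*(U_\nu)=\epsilon_0\int_{U_\nu}^{U_\nu+w_\nu}\tilde H
=\epsilon_0w_\nu\big\{H(U_\nu/\theta)+O(k^{-1/12})\big\}.
\]
The factor $w_\nu$ vanishes where $a_\nu$ passes from one address to the next. Summing over $\nu$,
\[
\Phi(x)=\sum_i\omega_i(x_1)\,b_i\,H\big(U_{i\bmod2}(x)/\theta\big)+O\big(k^{-1/12}\beta(x_1)\big).
\]
Suppose $x_1\in J_i$ and $x_2,\dots,x_d\notin E$. Then
$H(U_{i\bmod2}(x)/\theta)=\sum_qG_q(z/R)\phi_{qi}(y_i(x_1))$ for a point $z/R$ within $C/R$ of $x$. By
\eqref{eq:shape}, $b_i$ times this quantity differs from $\sum_qG_q(x)\rho_q(x_1)$ by at most
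$Cb_i\{(\log k)^{-r}+R^{-\alpha/2}\}$. If instead some $x_j$ with $j\ge2$ lies in $E$, the difference is
at most $Cb_i$. Negative powers of $k$ are $O((\log k)^{-r})$, so
\[
\Big|\sum_qG_q(x)\rho_q(x_1)-\Phi(x)\Big|\le
C\beta(x_1)\Big\{(\log k)^{-r}+\sum_{j=2}^d\mathbf 1_E(x_j)\Big\}.
\]
By Assumption~\ref{as:design}, Fubini's theorem and \eqref{eq:beta}, the right side has norm at most
$Ck^{-r}\{(\log k)^{-r}+(R/k)^{1/2}\}\le C(k\log k)^{-r}$.
\end{proof}

\begin{lemma}[Approximation with two grids]\label{lem:approx}
For $Q'$, $k$, $\ell$ and $f_0$ as in Theorem~\ref{thm:upper},
\[
\inf_{f\in\cF_{k,\ell}}\|f-f_0\|\le C\{(k\log k)^{-r}+\ell^{-r}\}.
\]
\end{lemma}

\begin{proof}
For bounded $k$ take $f=0$, so assume $k$ is large. The interpolation inequality for intermediate
derivatives gives $\|\psi_{qj}'\|_{L^2}\le C$, and hence the $\psi_{qj}$ are uniformly $\frac12$-H\"older.
For $r\ge2$ it also gives $\|g_q''\|_\infty\le C$, and we set $\alpha=1$. In all cases the $g_q'$ are
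uniformly $\alpha$-H\"older.

On $[-M',M']^d$ let $A_q(v)$ be $g_q(\sum_jv_j)$ or $g_q(\prod_jv_j)$, according to the type of unit $q$.
Its gradient is bounded and $\alpha$-H\"older. Put $\bar\psi_{qj}=\Pi_\Delta\psi_{qj}$ and
$\rho_{qj}=\psi_{qj}-\bar\psi_{qj}$, with the extension of Lemma~\ref{lem:four}. By \eqref{eq:resid},
$\|\bar\psi_{qj}\|_\infty\le2M\le M'$. Let $\bar T_q$ be the sum or product of the $\bar\psi_{qj}$, and let
\[
G_{qj}(x)=\partial_jA_q\big(\psi_{q1}(x_1),\dots,\psi_{qd}(x_d)\big).
\]
The $G_{qj}$ lie in a fixed ball of $C^{0,\alpha/2}$. Taylor's formula gives
\[
f_0(x)=\sum_qg_q(\bar T_q(x))+\sum_{j=1}^d\sum_qG_{qj}(x)\rho_{qj}(x_j)
+O\Big(\sum_{q,j}|\rho_{qj}(x_j)|^{1+\alpha}\Big).
\]
By \eqref{eq:resid} the remainder has norm at most $Ck^{-r-\alpha/2}$. In the first sum, replace $g_q$ by
the spline $\bar g_q$ of \eqref{eq:outer}. This gives $Q$ units satisfying \eqref{eq:sieve}, with error
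$C\ell^{-r}$. Lemma~\ref{lem:four}, applied once for each $j$, approximates the double sum by $4d$ further
units with error $C(k\log k)^{-r}$.
\end{proof}

\subsection{Three lemmas on the stochastic error}

\begin{lemma}[Reduction to linear spaces]\label{lem:linear}
For all $k,\ell\ge1$ there is a deterministic family $\mathcal V_{k,\ell}$ of at most $\exp(C_1k\log n)$
linear spaces of continuous functions, each of dimension at most $Q'(\ell+m)+1$, with the following
property. For every $f\in\cF_{k,\ell}$ there are $V\in\mathcal V_{k,\ell}$ and $u\in V$ with
$\|u\|_\infty\le F$ and $\|f-f_0-u\|_\infty\le1/n$. With $\bar\varepsilon=n^{-1}\sum_i|\varepsilon_i|$,
such a $u$ satisfies
\begin{equation}\label{eq:discr}
|\Gamma(f-f_0)-\Gamma(u)|\le2\bar\varepsilon+2F,\qquad n\big|\|f-f_0\|^2-\|u\|^2\big|\le2F .
\end{equation}
\end{lemma}

\begin{proof}
The ball $\{\psi\in S_{k,m}([0,1]):\|\psi\|_\infty\le M'\}$ contains a sup-norm $(c/n)$-net of cardinality
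at most $(Cn)^{k+m}$. Replace the inner functions of $f$ by net points and keep its outer functions. The
resulting $f_1\in\cF_{k,\ell}$ satisfies $\|f-f_1\|_\infty\le Q'L'd\max\{1,M'\}^{d-1}c/n\le1/n$ for small
$c$. Take $u=f_1-f_0$. For each choice of unit types and net points, let $V$ be spanned by $f_0$ and the
functions $g\circ T_q$, where $g\in S_{\ell,m}(\cI)$ and $q\le Q'$. There are at most
$2^{Q'}(Cn)^{Q'd(k+m)}$ choices. The bounds \eqref{eq:discr} follow from
$|a^2-b^2|\le2F|a-b|$ for $|a|,|b|\le F$.
\end{proof}

\begin{lemma}[Deviations on one linear space]\label{lem:dev}
Let $V$ be a linear space of continuous functions of dimension at most $p$, where $p\ge1$, and let $t\ge0$.
\begin{enumerate}
\item[(a)] Let $P_V$ be the orthogonal projection of $\R^n$ onto $\{(u(X_i))_{i\le n}:u\in V\}$. Then
$\PP\{|P_V\varepsilon|^2>4\sigma^2(p+t)\}\le e^{-t}$.
\item[(b)] For $s>0$ let $Z_s$ be the supremum of $F^{-2}\big||u|_n^2-n\|u\|^2\big|$ over the $u\in V$ with
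$\|u\|_\infty\le F$ and $n\|u\|^2\le F^2s$. For $\lambda>0$,
\[
\log\E e^{\lambda Z_s}\le8\lambda\sqrt{sp}+(e^\lambda-1-\lambda)(s+16\sqrt{sp}).
\]
\item[(c)] With probability at least $1-e^{-t}$, every $u\in V$ with $\|u\|_\infty\le F$ satisfies
$n\|u\|^2\le2|u|_n^2+C(p+t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the design, and let $\xi$ be an independent standard normal vector. Then
\[
\E e^{|P_V\varepsilon|^2/(4\sigma^2)}=\E e^{\langle\varepsilon,P_V\xi\rangle/(\sqrt2\sigma)}
\le\E e^{|P_V\xi|^2/4}\le2^{p/2}.
\]
Apply Markov's inequality.

(b) Let $e_i$ be independent random signs. Symmetrization and the contraction principle give
$\E Z_s\le8F^{-1}\E\sup_u|\sum_ie_iu(X_i)|$. Expanding $u$ in an $L^2(P_X)$-orthonormal basis of $V$ and
using Cauchy--Schwarz bounds the last expectation by $F\sqrt{sp}$. Thus $\E Z_s\le8\sqrt{sp}$.

We now use the inequality of \citet{bousquet02}. It states that if $Z$ is a countable supremum of sums of
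$n$ i.i.d.\ centred variables bounded by one in absolute value, and each sum has variance at most $s$, then
$\log\E e^{\lambda(Z-\E Z)}\le(e^\lambda-1-\lambda)(s+2\E Z)$ for $\lambda>0$. It applies to the summands
$\pm F^{-2}(u(X_i)^2-\|u\|^2)$, with $u$ in a countable dense subset, because $nF^{-4}\E u(X)^4\le s$.

(c) Taking $\lambda=1/4$ in (b) gives $\PP\{Z_s\ge s/2\}\le\exp(-s/12+3\sqrt{sp})$. This is at most
$e^{-t}$ for $s=72^2(p+t)$. Suppose $Z_s<s/2$. If $n\|u\|^2\le F^2s$ there is nothing to prove. Otherwise
shrink $u$ by a scalar until equality holds. The shrunken function satisfies $|u|_n^2\ge n\|u\|^2/2$, and
by homogeneity so does the original one.
\end{proof}

\begin{lemma}[Oracle inequality]\label{lem:oracle}
There is a constant $\kappa_0$, independent of $r$, with the following property. Let $\mathcal M$ be a
finite set of pairs $(k,\ell)$, and let $\pen(k,\ell)\ge\kappa_0(k\log n+\ell)/n$ be deterministic. Let
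$(\hat k,\hat\ell)$ minimize $n^{-1}\sum_i(Y_i-\hat f_{k,\ell}(X_i))^2+\pen(k,\ell)$ over $\mathcal M$. Then
\[
\E\|\hat f_{\hat k,\hat\ell}-f_0\|^2\le
4\min_{(k,\ell)\in\mathcal M}\Big\{\inf_{f\in\cF_{k,\ell}}\|f-f_0\|^2+\pen(k,\ell)\Big\}+\frac Cn .
\]
\end{lemma}

\begin{proof}
For $u\in V$ we have $\Gamma(u)\le2|P_V\varepsilon||u|_n-|u|_n^2\le2|P_V\varepsilon|^2-|u|_n^2/2$. Apply
parts (a) and (c) of Lemma~\ref{lem:dev} to every $V\in\mathcal V_{k,\ell}$ and all $k,\ell\ge1$, with
$t+C_1k\log n+k+\ell$ in place of $t$. The total failure probability is at most
$2e^{-t}\sum_{k,\ell\ge1}e^{-k-\ell}\le e^{-t}$. Outside this event,
\[
\tfrac n4\|u\|^2+\Gamma(u)\le\kappa_0(k\log n+\ell+t)
\]
for all such $V$ and all $u\in V$ with $\|u\|_\infty\le F$, where $\kappa_0$ is a constant. By
\eqref{eq:discr} and integration in $t$, the variable
\[
\Xi=\sup_{k,\ell}\ \sup_{f\in\cF_{k,\ell}}
\Big\{\tfrac n4\|f-f_0\|^2+\Gamma(f-f_0)-\kappa_0(k\log n+\ell)\Big\}
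\]
satisfies $\E\Xi\le C$. For $(k,\ell)\in\mathcal M$ and a fixed $f\in\cF_{k,\ell}$, the definition of the
estimator gives
\begin{equation}\label{eq:basic}
\tfrac n4\|\hat f_{\hat k,\hat\ell}-f_0\|^2+\big\{n\,\pen(\hat k,\hat\ell)-\kappa_0(\hat k\log n+\hat\ell)\big\}
\le\Xi-\Gamma(f-f_0)+n\,\pen(k,\ell).
\end{equation}
The term in braces is nonnegative and $\E\Gamma(f-f_0)=-n\|f-f_0\|^2$. Take expectations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Theorem \ref{thm:adapt}}

\begin{proof}
Lemma~\ref{lem:oracle} with $\mathcal M=\{(k,\ell)\}$ and $\pen=\kappa_0(k\log n+\ell)/n$, together with
Lemma~\ref{lem:approx}, gives \eqref{eq:upper}. If $\ell\asymp n^{1/(2r+1)}$ and $k\asymp\ell/\log n$, then
$\log k\asymp\log n$ for large $n$. Hence $k\log k\asymp k\log n\asymp\ell$, and every term of
\eqref{eq:upper} is of order $n^{-2r/(2r+1)}$. Bounded values of $n$ are covered by the bound $F^2$ on the
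risk.

For Theorem~\ref{thm:adapt}, note that $k\log n+\lceil k\log n\rceil\le3k\log n$. So
Lemma~\ref{lem:oracle} applies when $\kappa\ge3\kappa_0$. For large $n$ the dyadic list contains a
$k\asymp n^{1/(2r+1)}/\log n$. Evaluate the minimum at this $k$ and use Lemma~\ref{lem:approx} as before.
\end{proof}

\subsection{Two lemmas for the lower bound}

\begin{lemma}[Inner functions cannot replace outer knots]\label{lem:ridge}
Let $d\ge2$, let $\eta>0$ be small enough, and let $K$ be a perfect square exceeding a constant that
depends on $\eta$. Put $\tau=\eta K^{-r}$. There is $f_0\in\FK$, consisting of one additive unit, with
$\|f_0\|_\infty\le\tau$ and
\[
\|f-f_0\|^2\ge c_X\tau^2/100\qquad\text{for all } f\in\cF_{k,\ell},\ k\ge1,\ \ell\le K/(80Q').
\]
\end{lemma}

\begin{proof}
Fix a smooth $\varphi:\R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. For signs
$\xi_0,\dots,\xi_{2K-1}$ let
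\[
f_\xi(x)=\tau\sum_i\xi_i\,\varphi\big(K(x_1+x_2)-i\big).
\]
This is an additive unit with $\psi_{11}(t)=\psi_{12}(t)=\min\{M,B\}\,t$ and the other inner functions
zero. Its outer function has derivatives of orders $0,\dots,r$ bounded by $C\eta$, so $f_\xi\in\FK$ for
small $\eta$. Call $\xi$ \emph{bad} if $\int(f-f_\xi)^2dx\le\tau^2/100$ for some $f$ as in the statement.
It suffices to show that a uniformly random $\xi$ is bad with probability less than one.

\emph{Step 1 (a grid with $\sqrt K$ rows and columns sees $K$ signs).} Let $\xi$ be bad, with witness $f$,
and put $s=\sqrt K$. Draw independently $y_1$ uniform on $[0,1/s)$, $y_2$ uniform on
$\bigcup_{i=0}^{s-1}[i/s,i/s+1/K)$, and $y_3,\dots,y_d$ uniform on $[0,1]$. Consider the points
\[
x^{ab}=(y_1+a/s,\ y_2+b/K,\ y_3,\dots,y_d),\qquad a,b\in\{0,\dots,s-1\}.
\]
If $(a,b)$ is also uniform, then $x^{ab}$ is uniform on the cube. The fractional part of $K(y_1+y_2)$ is
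uniform, so it lies in $[1/3,2/3]$ with probability $1/3$. On that event
$f_\xi(x^{ab})=\tau\xi_{i_0+as+b}$, where $i_0=\lfloor K(y_1+y_2)\rfloor\le K$. Hence there is a $y$ for
which
\begin{equation}\label{eq:grid}
\sum_{a,b}\big(f(x^{ab})-\tau\xi_{i_0+as+b}\big)^2\le3K\tau^2/100 .
\end{equation}

\emph{Step 2 (on the grid, $f$ is close to one of few subspaces).} For unit $q$ of $f$, the value
$T_q(x^{ab})$ is $u_{qa}+v_{qb}$ or $u_{qa}v_{qb}$. Here $v_{qb}=\psi_{q2}(y_2+b/K)$, and $u_{qa}$ collects
the other coordinates. These $2Q's$ numbers are bounded by a constant. Round them toward zero to multiples
of $\tau/K$. The inputs of the $g_q$ stay in $\cI$, and each $f(x^{ab})$ changes by at most $C\tau/K$.

Once the types, the rounded numbers and $\ell$ are fixed, the vector of the $K$ new values, indexed by
$as+b$, is linear in the outer splines. It thus lies in a subspace of $\R^K$ of dimension at most
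$Q'(\ell+m)\le K/40$. These subspaces form a family that does not depend on $\xi$ and has at most
$\exp(C_\eta\sqrt K\log K)$ members. By \eqref{eq:grid}, for large $K$ the vector
$\xi'=(\xi_{i_0+i})_{0\le i<K}$ is within Euclidean distance $\sqrt K/4$ of one of them.

\emph{Step 3 (counting).} Fix $i_0$ and a subspace in the family. Its ball of radius $\sqrt K$ contains
the projection of $\xi'$, and has a $(\sqrt K/4)$-net of at most $9^{K/40}$ points. If $\xi'$ is within
$\sqrt K/4$ of the subspace, then $|\xi'-v|\le\sqrt K/2$ for a net point $v$, and so
$\langle\xi',v\rangle\ge K/2$. For each $v$ this has probability at most $e^{-K/8}$ by Hoeffding's
inequality. The probability that $\xi$ is bad is therefore at most
\[
(K+1)\exp(C_\eta\sqrt K\log K)\,9^{K/40}e^{-K/8},
\]
which tends to zero because $9^{1/40}<e^{1/16}$.
\end{proof}

\begin{lemma}[One unit fits the noise]\label{lem:noise}
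Let the noise be Gaussian and let \eqref{eq:range} hold with $n_0$ large. There is a constant $c_2>0$ such
that, with probability at least $1-n^{-4}$, some $f\in\cF_{k,\ell}$ satisfies
$2\langle\varepsilon,f\rangle_n-2|f|_n^2\ge c_2k\log n$.
\end{lemma}

\begin{proof}
\emph{Step 1 (many disjoint bumps).} Put $N=\lfloor n^{\gamma/5}\rfloor$, $u_0=M'/(2(m-1)!)$ and
$J=(u_0,2^{1/N}u_0)\subset\cI$. Then $|J|\asymp1/N$, and the outer mesh is $o(1/N)$. Take a trapezoid
supported in the middle three fifths of $J$ and equal to one on the middle fifth. Its Schoenberg spline
$g_0\in S_{\ell,m}(\cI)$ takes values in $[0,1]$, vanishes outside $J$, equals one on an interval of
length $|J|/10$, and has $\|g_0'\|_\infty\le CN$. For $0\le i<I:=\lfloor(k+1)/m\rfloor$ and $0\le\nu<N$ let
\[
v_{i\nu}(x)=g_0\big(M'2^{-\nu/N}\,\Bs(x_1/\Delta-mi)\big).
\]
This function vanishes unless $(m-1)!\,\Bs(x_1/\Delta-mi)$ lies in $(2^{\nu/N-1},2^{(\nu+1)/N-1})$. So the
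sets $\{v_{i\nu}\ne0\}$ are pairwise disjoint. The function $(m-1)!\,\Bs$ takes values in $(1/2,1)$ only on
its first and last knot intervals, and at those points $|\Bs'|\asymp1$. Hence $\{v_{i\nu}\ne0\}$ and
$\{v_{i\nu}=1\}$ both have measure of order $1/(kN)$.

It follows that $\E|v_{i\nu}|_n^2\asymp n_*:=n/(kN)\ge n^{4\gamma/5}$. By Chernoff's bound, outside an
event of probability $2kNe^{-cn_*}$,
\[
c_3n_*\le|v_{i\nu}|_n^2\le C_3n_*\qquad\text{for all }i,\nu .
\]

\emph{Step 2 (choosing one bump in each block).} Given such a design, the variables
$\langle\varepsilon,v_{i\nu}\rangle_n/(\sigma|v_{i\nu}|_n)$ are independent and standard normal. For large
$N$ each exceeds $\sqrt{\log N}$ with probability at least $N^{-2/3}$. Outside a further event of
probability $k\exp(-N^{1/3})$, every $i$ therefore has an index $\nu(i)$ with
$\langle\varepsilon,v_{i\nu(i)}\rangle_n\ge\sigma\sqrt{c_3n_*\log N}$. Put
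\[
A=\frac{\sigma}{2C_3}\sqrt{\frac{c_3\log N}{n_*}},\qquad
\psi(t)=\sum_{i<I}M'2^{-\nu(i)/N}\Bs(t/\Delta-mi),\qquad f(x)=A\,g_0(\psi(x_1)).
\]
We have $\|\psi\|_\infty\le M'$ and $AN\le Cn^{-\gamma/5}\sqrt{\log n}\to0$. Thus $f\in\cF_{k,\ell}$ for
large $n$. Since $f=A\sum_iv_{i\nu(i)}$,
\[
2\langle\varepsilon,f\rangle_n-2|f|_n^2\ge I\big(2A\sigma\sqrt{c_3n_*\log N}-2A^2C_3n_*\big)
=\frac{\sigma^2c_3}{2C_3}\,I\log N\ge c_2k\log n .
\]
Both failure probabilities decay faster than any power of $n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:overfit}}

\begin{proof}
Write $D=k\log n$. We show that the maximum of $\Gamma(f-f_0)$ over the sieve is at least $c_2D/2$, and
that no $f$ close to $f_0$ in $L^2(P_X)$ reaches this value.

\emph{Step 1 (the maximum is large).} Since $|f_0|_n^2\le\zeta D$, we have
$\langle\varepsilon,f_0\rangle_n\le\zeta D$ outside an event of probability $\exp(-\zeta D/(2\sigma^2))$.
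For the function $f$ of Lemma~\ref{lem:noise} and $\zeta\le c_2/8$,
\[
\Gamma(f-f_0)\ge2\langle\varepsilon,f\rangle_n-2|f|_n^2-2\langle\varepsilon,f_0\rangle_n-2|f_0|_n^2
\ge(c_2-4\zeta)D\ge c_2D/2 .
\]

\emph{Step 2 (it is not attained near $f_0$).} The family $\mathcal V_{k,\ell}$ has at most $e^{C_1D}$
members. Their dimensions are at most $CD$, because $\ell\le D$. By Lemma~\ref{lem:dev}(a), outside an
event of probability $e^{-D}$ we have $|P_V\varepsilon|^2\le C_2D$ for all of them, with $C_2$ independent
of $\zeta$.

Choose a constant $\delta>0$ with $2F\sqrt{2C_2\delta}\le c_2/4$, and put $\lambda=(C_1+2)/\delta$ and
$s=4\zeta D/F^2$. For $\zeta\le1$, Lemma~\ref{lem:dev}(b) gives
$\log\E e^{\lambda Z_s}\le C_4e^\lambda\sqrt\zeta\,D$, with $C_4$ independent of $\zeta$. Now fix $\zeta>0$
so small that
\[
\zeta\le\min\{1,\ c_2/8,\ F^2\delta/4\},\qquad C_4e^\lambda\sqrt\zeta\le1 .
\]
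By Markov's inequality, $Z_s\le\delta D$ for every $V\in\mathcal V_{k,\ell}$ outside an event of
probability $e^{C_1D}e^{D-\lambda\delta D}=e^{-D}$. Also $\bar\varepsilon\le\log n$ outside an event of
probability $2n\exp(-\log^2n/(2\sigma^2))$.

Suppose none of the exceptional events occurs, and let $f\in\cF_{k,\ell}$ satisfy
$\|f-f_0\|^2<\zeta D/n$. For large $n$, the function $u\in V$ of Lemma~\ref{lem:linear} has
$n\|u\|^2\le4\zeta D=F^2s$. Hence $|u|_n^2\le F^2(s+Z_s)\le2F^2\delta D$, and
\[
\Gamma(u)\le2|P_V\varepsilon|\,|u|_n\le2F\sqrt{2C_2\delta}\,D\le c_2D/4 .
\]
By \eqref{eq:discr} and $D\ge n^\gamma$, we get $\Gamma(f-f_0)\le c_2D/4+2\log n+2F<c_2D/2$. So $f$ is not
a least-squares minimizer. The exceptional events have total probability at most $n^{-3}$ for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Decreasing $\gamma$ strengthens the claim, so assume $\gamma<1/(2r+1)$. Let $K$ be the least perfect square
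that is at least $(\Lambda n/\log n)^{1/(2r+1)}$. It suffices to bound the error below by $cK^{-2r}$. Take
$\zeta$ from Proposition~\ref{prop:overfit}, and take $f_0$ from Lemma~\ref{lem:ridge} with a constant
$\eta$ satisfying $\eta^2\le\zeta/(80Q')$.

Let $k\le n^{1-\gamma}$ and $\ell\le\Lambda k$. If $\ell\le K/(80Q')$, Lemma~\ref{lem:ridge} gives the
bound for every sample. Otherwise $k>K/(80Q'\Lambda)$. Then \eqref{eq:range} holds for large $n$, uniformly
in $\Lambda$, and
\[
\frac{\zeta k\log n}{n}\ge\frac{\zeta}{80Q'}\cdot\frac{K\log n}{\Lambda n}
\ge\frac{\zeta}{80Q'}K^{-2r}\ge\|f_0\|_\infty^2 .
\]
Proposition~\ref{prop:overfit} gives $\|\hat f_{k,\ell}-f_0\|^2\ge\zeta K^{-2r}/(80Q')$ outside an event of
probability $n^{-3}$. For large $n$ there are at most $n^2$ pairs $(k,\ell)$, and a union bound completes
the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ratio}}

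\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound put
$K=(\Lambda n/\log n)^{1/(2r+1)}$, $k=\lceil K/\Lambda\rceil$ and $\ell=\Lambda k$. For large $n$ we have
$2\le k\le n^{1-\gamma}$ and $\log k\asymp\log n$. Therefore $k\log k\ge cK$, $\ell\ge K$ and
$(k\log n+\ell)/n\le CK\log n/(\Lambda n)=CK^{-2r}$. Now apply \eqref{eq:upper}.
\end{proof}

\end{document}
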